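# Convergence of the Proximal Point Algorithm Characterizes Hilbert Spaces among Infinite-Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The proximal point algorithm is defined by the distance alone, so it can be posed in every geodesic space. We prove that in an infinite-dimensional real Banach space, with any prescribed nonsummable step sizes, it converges weakly for all proper lower semi-continuous convex functions with a minimizer if and only if the norm comes from an inner product. In every other such space there are Lipschitz convex functions with minimizers for which a proximal sequence tends to infinity, or stays in a compact set without converging. The same holds for gradient flows. If the norm is also smooth and strictly convex, a proximal sequence can be unbounded even when the minimizer is unique. For reflexive strictly convex spaces and bounded step sizes, the counterexamples extend to averaged iterations with nonsummable effective steps, including a recent algorithm for hybrid pairs of mappings.

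**Key Words:** Minimization problem, resolvent operator, proximal point algorithm, gradient flow, CAT(0) space, Birkhoff–James orthogonality.

**2020 Mathematics Subject Classification:** 47J25, 46C15, 90C25.

**Contents**

1. Introduction
2. Preliminaries
3. Main Results
4. Conclusion
5. Declarations

## 1. Introduction

Let $f$ be a proper, convex and lower semi-continuous function on a geodesic space $(X,d)$, and suppose that $f$ has a minimizer. The proximal point algorithm (PPA) looks for one by the rule

$$p_{t+1}\in \arg\min_{q\in X}\Big[f(q)+\frac{1}{2\lambda_t}d^2(q,p_t)\Big],\qquad \lambda_t>0,\quad \sum_t\lambda_t=\infty. \tag{1.1}$$

In Hilbert spaces its weak convergence is due to Martinet [1], Rockafellar [2], and Brézis and Lions [3]. Bruck [4] proved the corresponding theorem for gradient flows, and Güler [5] showed that norm convergence of the PPA can fail. Bačák [6] extended the weak convergence theorem to complete CAT(0) spaces, in the form of Δ-convergence. Many modified algorithms followed. In particular, Suantai and Phuengrattana [7] and Garodia, Mahdi and Wasnik [8] combined the proximal step with single-valued and multi-valued nonexpansive mappings. The algorithm of [8] Δ-converges, and it converges strongly on compact convex domains.

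The minimization problem in [8] is posed in a geodesic space, while the theorems assume the CAT(0) inequality. Does the algorithm need this inequality, or only its proof? The first test is the class of Banach spaces. All of them are geodesic, but only the Hilbert spaces are CAT(0).

The convergence theorems that we know in Banach spaces change the method or add hypotheses. Kamimura, Kohsaka and Takahashi [9] replace the squared distance by a Bregman-type functional. Ohsawa and Takahashi [10] keep the resolvent in (1.1) and add projections onto half-spaces. Matsushita and Xu [11] give a condition for finite termination. On the negative side, the closest results are those of Ohta and Sturm [12] and Ohta [13]: on finite-dimensional spaces with sufficiently regular norms, gradient flows of all convex functions are contractive only in the inner product case. Loss of contractivity does not decide whether an individual orbit converges. To our knowledge, weak convergence of (1.1) has remained unsettled even in $\ell_p$, $1<p<\infty$, $p\ne2$.

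In this paper we settle the question for every infinite-dimensional real Banach space. **The algorithm (1.1) converges weakly for all such $f$ if and only if the space is isometrically a Hilbert space** (Theorem 3.3). Boundedness of all proximal sequences already forces this conclusion, and so does convergence on compact convex domains. For smooth and strictly convex norms it is enough to test functions with a unique minimizer (Theorem 3.4). For reflexive strictly convex spaces and bounded step sizes, we also treat averaged iterations and the algorithm of [8] (Theorem 3.5 and Corollary 3.6).

The mechanism is as follows. If the norm does not come from an inner product, finitely many steps orthogonal to a suitable line can add up to a displacement along that line. A convex function cannot descend around such a cycle. It can do so, however, if each step is followed by a long enough move in a new direction. Dvoretzky's theorem supplies new directions whose total length is infinite but whose sum converges, and so the cycle can be repeated forever.

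Two ingredients have precedents. Bounded self-contracted curves of infinite length in Hilbert space are well known; see [14, Example 2.6]. The construction of a convex function from a prescribed trajectory or prescribed level sets appears in [15,16].

## 2. Preliminaries

Throughout, $X$ is a real Banach space. A functional $\nu\in X^*$ *norms* a vector $x\neq0$ if $\|\nu\|=1$ and $\nu(x)=\|x\|$. The space is *smooth* if this functional is always unique. The duality mapping is
$$D(x)=\{\xi\in X^*:\xi(x)=\|x\|^2=\|\xi\|^2\}.$$

**Definition 1** *For a proper convex lower semi-continuous $f:X\to(-\infty,\infty]$ and $\lambda>0$, put*
$$J^f_\lambda p=\arg\min_{q\in X}\Big[f(q)+\frac1{2\lambda}\|q-p\|^2\Big].$$
*A proximal sequence is a sequence $\{p_t\}_{t\ge0}$ with $p_{t+1}\in J^f_{\lambda_t}p_t$. A gradient curve is a locally Lipschitz, almost everywhere differentiable curve $u:[0,\infty)\to X$ with $0\in D(u'(s))+\partial f(u(s))$ for almost every $s$.*

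The set $J_\lambda^fp$ has at most one point if $X$ is strictly convex, and exactly one if $X$ is also reflexive. A function on a closed convex subset is extended by $+\infty$. The next lemma follows from the subdifferential sum rule and from the definition.

**Lemma 2.1** *(i) We have $w\in J^f_\lambda p$ if and only if $0\in D(w-p)+\lambda\partial f(w)$.*

*(ii) If $w\in J^g_\lambda p$, $f\ge g$ and $f(w)=g(w)$, then $w\in J^f_\lambda p$.*

**Lemma 2.2** ([3,4]) *Let $X$ be a Hilbert space and let $f$ be proper, convex and lower semi-continuous, with a minimizer. Then every gradient curve, and every proximal sequence with $\sum_t\lambda_t=\infty$, converges weakly to a minimizer.*

**Definition 2** *Write $v\perp a$ if $\|v\|\le\|v+\tau a\|$ for all $\tau\in\mathbb R$. A unit vector $a$ is a drift direction if there is no closed linear hyperplane all of whose elements $v$ satisfy $v\perp a$.*

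By the Hahn–Banach theorem, a vector $v\ne0$ satisfies $v\perp a$ exactly when some functional norming $v$ vanishes at $a$. The following result is the dual form of the Blaschke–Kakutani characterization of ellipsoids.

**Lemma 2.3** (James [17]) *If $\dim X\ge3$ and $X$ has no drift direction, then its norm comes from an inner product.*

**Lemma 2.4** (Krein, Krasnosel'skii and Milman; see [18, Lemma 2.c.8]) *If $F$ and $G$ are finite-dimensional subspaces of $X$ with $\dim G>\dim F$, then there is $z\in G$ with $\|z\|=\operatorname{dist}(z,F)=1$.*

**Lemma 2.5** (Dvoretzky [19]) *Every infinite-dimensional Banach space has subspaces of every finite dimension which carry a Euclidean norm $\|\cdot\|_2$ with $\|x\|\le\|x\|_2\le2\|x\|$.*

We need two facts about drift directions.

**Lemma 2.6** *Let $a$ be a drift direction. There are vectors $u_1,\dots,u_n$, and functionals $\sigma_i$ norming $u_i$, such that*
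$$u_1+\dots+u_n=a,\qquad \operatorname{dist}(u_i,\mathbb Ra)<\|u_i\|,\qquad\sigma_i(a)<0 .$$

**Proof.** Let $Y$ be a closed hyperplane complementary to $\mathbb Ra$. For $y\in Y$, let $m(y)$ be the least minimizer of $\tau\mapsto\|y+\tau a\|$. The set of all minimizers is then $[m(y),-m(-y)]$. The function $m$ is positively homogeneous, and $|m(y)|\le2\|y\|$.

Suppose that $\sum m(y_i)\le0$ for every finite family with $\sum y_i=0$. Then
$$Q(y)=\sup\Big\{\sum m(y_i):\sum y_i=y\Big\}$$
satisfies $m(y)\le Q(y)\le-m(-y)$, and $-Q$ is sublinear. The Hahn–Banach theorem gives a linear functional $L\ge Q$. Thus $m(y)\le L(y)=-L(-y)\le-m(-y)$. So $L$ is bounded, and every element $v$ of the closed hyperplane $\{y+L(y)a:y\in Y\}$ satisfies $v\perp a$. This is a contradiction.

After scaling, we therefore have $y_1,\dots,y_n$ with $\sum y_i=0$ and $\sum m(y_i)>1$. Choose $\tau_i<m(y_i)$ with $\sum\tau_i=1$, and put $u_i=y_i+\tau_ia$. Adding the positive multiple $(m(y_i)-\tau_i)a$ to $u_i$ strictly decreases its norm. This gives both inequalities, for any $\sigma_i$ norming $u_i$. ∎

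**Lemma 2.7** *Let $X$ be infinite-dimensional, smooth, strictly convex and not a Hilbert space. For every finite set $\Phi\subset X^*$ and every $\epsilon>0$ there is a drift direction $a$ with $|\phi(a)|\le\epsilon$ for all $\phi\in\Phi$.*

**Proof.** For a unit vector $a$, the set $\{v:v\perp a\}$ is closed and invariant under scalar multiplication. By strict convexity it meets every line parallel to $a$ exactly once. Hence $a$ is a drift direction if and only if this set is not closed under addition.

By Lemma 2.3 there are a unit vector $a_0$ and vectors $v_1,v_2\perp a_0$ such that $v_3=v_1+v_2\not\perp a_0$. All three vectors are nonzero. Let $\xi_i$ norm $v_i$. By smoothness, $v_i\perp a$ is equivalent to $\xi_i(a)=0$. So every unit vector $a$ with $\xi_1(a)=\xi_2(a)=0\ne\xi_3(a)$ is a drift direction. Take a unit vector $z$ annihilated by $\xi_1,\xi_2,\xi_3$ and $\Phi$, and normalize $z+ca_0$ for a small $c>0$. ∎

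**Definition 3** *Let $M\subset X$ be nonempty, closed and convex. Let $\{x_k\}_{k\ge0}$ be a sequence with*
$$x_k-x_{k-1}=\ell_kv_k,\qquad\ell_k>0,\quad\|v_k\|=1 .$$
*It is a descent polygon for $M$ if, for every $k\geq1$, there is a functional $\nu_k$ norming $v_k$ such that*
$$\delta_k:=\inf\big\{\nu_k(y-x_k):y\in M\cup\{x_j:j>k\}\big\}>0. \tag{2.1}$$
*We write $\Sigma_k=[x_{k-1},x_k]$.*

**Definition 4** *Given a unit vector $a$, a sequence $\{p_t\}$ is*

*(i) of type (A) if $\|p_t\|\to\infty$ and $\operatorname{dist}(p_t,\mathbb Ra)\to0$;*

*(ii) of type (B) if it is relatively compact in norm and its set of norm cluster points is the segment $[0,a]$.*

A sequence of either type is neither weakly convergent nor Δ-convergent.

## 3. Main Results

We begin with the geometric construction on which all the results rest.

**Theorem 3.1** *Let $X$ be infinite-dimensional and let $a$ be a drift direction. Then there is a descent polygon for $\mathbb Ra$ of type (A), and there is one of type (B). In both, $\ell_k\to0$ and $\nu_k(a)=0$ for all $k$.*

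**Proof.** Write $[x]=\operatorname{dist}(x,\mathbb Ra)$, and take $u_i,\sigma_i$ from Lemma 2.6. Fix $\eta\in(0,1/12]$ with $[u_i]+\eta<\|u_i\|$ for all $i$, and put
$$F=\operatorname{span}\{u_1,\dots,u_n\},\qquad B=\sum_{i=1}^n\|u_i\|\ge1,\qquad L=6B^2/\eta .$$
Note that $a\in F$.

*Step 1: one block.* Suppose that we are given a sign $\varepsilon=\pm1$, a vector $z'$ with $\|z'\|\le1$, and a vector $z$ with
$$\|z\|=\operatorname{dist}(z,F)=1,\qquad\sigma_1(z)=\dots=\sigma_n(z)=0. \tag{3.1}$$
Then $[z]=1$, and there is a functional $\zeta$ which norms $z$ and vanishes on $F$.

Put $b_0=\eta z'$ and $b_i=\varepsilon u_i$ for $1\le i\le n$. For $0\le i\le n$, choose $s_i>0$ by continuity so that $[b_i+s_iz]=[b_i]+\eta$. Then choose $\tau_i$ so that
$$g_i=b_i+s_iz+\varepsilon\tau_ia$$
satisfies $\|g_i\|=[g_i]$. Let $\psi_i$ norm $g_i$ and vanish at $a$.

The triangle inequality gives $s_i\le2[b_i]+\eta$. Hence $s_0\le3\eta$ and $s_i\le2\|u_i\|$ for $i\ge1$, so all $s_i$ are at most $2B$. Since
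$$[b_i]+\eta=\psi_i(g_i)\le[b_i]+s_i\psi_i(z),$$
we obtain
$$L\psi_i(z)\ge3B\qquad(0\le i\le n). \tag{3.2}$$

From $|\tau_i|\le\|g_i\|+\|b_i\|+s_i$ we get $|\tau_0|\le6\eta\le1/2$ and $|\tau_i|\le4\|u_i\|$ for $i\ge1$. Moreover, for $i\ge1$,
$$\|u_i\|+\tau_i\sigma_i(a)=\varepsilon\sigma_i(g_i)\le[u_i]+\eta<\|u_i\| .$$
As $\sigma_i(a)<0$, it follows that $\tau_i>0$.

The *block* is the list of steps
$$g_0,\ Lz,\ g_1,\ Lz,\ \dots,\ g_n,\ Lz .$$
We attach $\psi_i$ to $g_i$, and $\zeta$ to each step $Lz$. The sum of the steps is
$$\eta z'+Sz+\varepsilon ca,\qquad S=(n+1)L+\sum_{i=0}^ns_i,\qquad c=1+\sum_{i=0}^n\tau_i\ge\frac12. \tag{3.3}$$
The numbers $S$ and $c$, and the sum of the norms of the steps, are bounded by a constant $C\ge1$ independent of $\varepsilon,z',z$.

*Step 2: the sequence of blocks.* Divide the positive integers into consecutive groups, the $N$-th group having $4^N$ elements. Put $r_m=4^{-N}$ for $m$ in the $N$-th group. Then $r_m$ is nonincreasing, $r_m\to0$ and $\sum r_m=\infty$.

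Block $m$ is built from $z'=z_{m-1}$, $z=z_m$ and a sign $\varepsilon_m$, where $z_0=0$. Denote its data by $g_{m,i},\psi_{m,i},\zeta_m,S_m,c_m$, and put
$$\alpha_m=\sum_{j\le m}\varepsilon_jr_jc_j .$$
For type (A), take all signs positive, so that $\alpha_m\to\infty$. For type (B), take positive signs until $\alpha_m\ge1$, then negative signs until $\alpha_m\le0$, and repeat. Since $r_m/2\le r_mc_m\le Cr_m$, the sequence $\{\alpha_m\}$ is then bounded and has cluster set $[0,1]$.

We choose the vectors $z_m$ inductively so that (3.1) holds and
$$z_m\text{ is annihilated by all functionals attached to blocks }1,\dots,m-1. \tag{3.4}$$
At the beginning of group $N$, the common kernel of the $\sigma_i$ and of all functionals already attached is infinite-dimensional. Choose in it a subspace $G_N$ of dimension $(n+3)4^N$ as in Lemma 2.5.

For $m$ in this group, require $z_m\in G_N$ to satisfy (3.4) and to be orthogonal, for $\|\cdot\|_2$, to the earlier $z_j$ of the group. Each earlier member of the group imposes at most $n+3$ linear conditions. A subspace of dimension at least $n+3>\dim F$ remains, and Lemma 2.4 supplies $z_m$ in it.

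If $I$ is a subset of group $N$ and $|\beta_m|\le Cr_m$, orthogonality gives
$$\Big\|\sum_{m\in I}\beta_mz_m\Big\|\le2\Big(\sum_{m\in I}\beta_m^2\Big)^{1/2}\le2C\,2^{-N}.$$
Consequently the series
$$x_0=-\sum_{m\ge1}r_m(\eta z_{m-1}+S_mz_m)$$
converges.

Starting from $x_0$, take the steps of block 1 multiplied by $r_1$, then those of block 2 multiplied by $r_2$, and so on. Let $x_k$ be the successive vertices. By (3.3), the vertex at the end of block $m$ is $\alpha_ma$ plus a tail of the last series. The other vertices of that block lie within $Cr_m$ of it. Thus $\{x_k\}$ has the required type, $[x_k]\to0$ and $\ell_k\to0$.

*Step 3: verification of (2.1).* First consider a step $r_mLz_m$. Its functional $\zeta_m$ vanishes on $F$ and on all $z_j$ with $j>m$. It is therefore positive on every later step of block $m$. It has the value $r_{m+1}\eta>0$ on the first step of block $m+1$, and it vanishes on all subsequent steps. So it is positive on the very next step and nonnegative afterwards. This gives a positive lower bound over all later vertices.

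Next consider a step $x_k-x_{k-1}=r_mg_{m,i}$, and let $j>k$. Expand $x_j-x_k$ as the sum of the intervening steps. It is a combination of $z_m$, later vectors $z_l$, the vector $a$, and $u_1,\dots,u_n$. The coefficient of $z_m$ is at least $r_mL$. The functional $\psi_{m,i}$ vanishes at $a$ and at the later $z_l$.

In every complete later block, the terms involving $u_1,\dots,u_n$ add up to a multiple of $a$. The remaining such terms come from block $m$ and from at most one incomplete later block, so their sum has norm at most $2r_mB$. By (3.2),
$$\psi_{m,i}(x_j-x_k)\ge3r_mB-2r_mB=r_mB.$$

Finally, every attached functional $\nu_k$ vanishes at $a$, and $[x_j]\to0$. For $y\in\mathbb Ra$ we thus have $\nu_k(y-x_k)=\lim_j\nu_k(x_j-x_k)$. The same lower bounds therefore hold on $\mathbb Ra$. ∎

Next we show that every descent polygon is followed exactly by the PPA for some convex function.

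**Theorem 3.2** *Let $\{x_k\}$ be a descent polygon for $M$, and let $K_k$ be the closed convex hull of $M\cup\{x_j:j\ge k\}$. Let $\lambda_t>0$ and $\sum\lambda_t=\infty$. Then there is a 1-Lipschitz convex function $f:X\to[0,\infty)$ with*
$$\arg\min f=\bigcap_kK_k$$
*which has a gradient curve traversing $\Sigma_1,\Sigma_2,\dots$, and a proximal sequence which moves along these segments in order and visits every vertex.*

**Proof.** For integers $0=T_0<T_1<\cdots$, put
$$\Lambda_k=\sum_{T_{k-1}\le t<T_k}\lambda_t,\qquad\mu_k=\ell_k/\Lambda_k .$$
By choosing each $T_k$ large enough, we arrange that $\mu_k\le1$ and that, for $k\ge2$,
$$\mu_k\ell_k\le2^{-k}\min_{1\le i<k}\mu_i\delta_i,\qquad\mu_k\max_{0\le i<k}\|x_i-x_{k-1}\|\le\mu_{k-1}\ell_{k-1}. \tag{3.5}$$
The numbers $h_k=\sum_{j>k}\mu_j\ell_j$ are positive and decreasing, and $h_k\le\mu_k\delta_k$ for $k\ge1$. Define
$$A_k(x)=h_k-\mu_k\nu_k(x-x_k)=h_{k-1}-\mu_k\nu_k(x-x_{k-1}).$$
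By (2.1), $A_k\le0$ on $K_{k+1}$.

We claim that $A_k(x_i)\le h_i$ for all $i\ge0$. This has just been shown for $i>k$, and equality holds for $i=k-1,k$. For $i\le k-2$, (3.5) gives
$$A_k(x_i)\le h_{k-1}+\mu_{k-1}\ell_{k-1}=h_{k-2}\le h_i .$$

Choose $\kappa_k\in(0,1]$ with $\kappa_k\operatorname{dist}(x_i,K_k)\le h_i$ for $i<k$. For $i\ge k$ this inequality is automatic. Put
$$f(x)=\sup_{k\ge1}\max\{A_k(x),\ \kappa_k\operatorname{dist}(x,K_k)\}.$$
This function is nonnegative, and its zero set is $\bigcap_kK_k\supset M$. It is a supremum of 1-Lipschitz convex functions and is finite at a point, so it is 1-Lipschitz and convex.

We have $f(x_i)=h_i$ for all $i$. By convexity, $f\le A_k$ on $\Sigma_k$, while $f\ge A_k$ everywhere. Hence
$$-\mu_k\nu_k\in\partial f(x)\qquad(x\in\Sigma_k). \tag{3.6}$$

Put $p_0=x_0$ and $p_{t+1}=p_t+\lambda_t\mu_kv_k$ for $T_{k-1}\le t<T_k$. These points lie in $\Sigma_k$, and $p_{T_k}=x_k$. Since $\lambda_t\mu_k\nu_k\in D(p_{t+1}-p_t)$, Lemma 2.1(i) and (3.6) show that $\{p_t\}$ is a proximal sequence. Likewise, the curve which traverses $\Sigma_k$ with velocity $\mu_kv_k$ is a gradient curve. It is defined on $[0,\infty)$ because $\sum\Lambda_k=\infty$. ∎

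We now obtain the main theorem.

**Theorem 3.3** *Let $X$ be an infinite-dimensional real Banach space, and fix $\lambda_t>0$ with $\sum\lambda_t=\infty$. The following statements are equivalent.*

*(i) The norm of $X$ comes from an inner product.*

*(ii) For every proper convex lower semi-continuous function with a minimizer, every proximal sequence converges weakly.*

*(iii) For every Lipschitz convex function on $X$ with a minimizer, every proximal sequence is bounded.*

*(iv) For every Lipschitz convex function on a nonempty compact convex subset of $X$, every proximal sequence converges in norm.*

*(v) For every Lipschitz convex function on $X$ with a minimizer, every gradient curve converges weakly.*

*More precisely, if (i) fails, there is a unit vector $a$ such that each of the types (A) and (B) occurs as a proximal sequence of a 1-Lipschitz convex function whose set of minimizers is $\mathbb Ra$.*

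**Proof.** By Lemma 2.2, (i) implies (ii) and (v). Statement (ii) implies (iii). It also implies (iv), since minimizers exist on compact sets and weak convergence in a compact set is norm convergence.

Suppose that (i) fails. Lemma 2.3 gives a drift direction $a$. Apply Theorem 3.2 to the two polygons of Theorem 3.1. In both cases $\operatorname{dist}(x_k,\mathbb Ra)\to0$, so $\bigcap_kK_k=\mathbb Ra$. Since $\ell_k\to0$, each proximal sequence has the type of its polygon. This proves the last assertion.

The example of type (A) and its gradient curve contradict (ii), (iii) and (v). For the example of type (B), the closed convex hull $E$ of the sequence is compact. Each $p_{t+1}$ solves the proximal problem over $X$ and lies in $E$, so it also solves it over $E$. This contradicts (iv). ∎

In these examples the distance to the solution set still tends to zero. For smooth and strictly convex norms, even this can fail.

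**Theorem 3.4** *Let $X$ be infinite-dimensional, smooth, strictly convex and not a Hilbert space. Let $\lambda_t>0$ and $\sum\lambda_t=\infty$. Then there is a 1-Lipschitz convex function on $X$ which has exactly one minimizer and an unbounded proximal sequence.*

**Proof.** By Theorem 3.2, it suffices to construct an unbounded descent polygon for $\{0\}$ with $\bigcap_kK_k=\{0\}$.

*Step 1: one excursion.* Let $\omega_0$ norm a unit vector $z$. Let $\Phi$ be a finite set of functionals of norm one, and let $0<\epsilon\le1\le R$. We construct points $y_0,\dots,y_P=0$, and functionals $\omega_k$ norming $y_k-y_{k-1}$ for $1\le k<P$, such that
$$\|y_0\|\le\epsilon,\qquad\|y_{P-1}\|\ge R,\qquad|\phi(y_j)|\le\epsilon\quad(\phi\in\Phi,\ 0\le j\le P), \tag{3.7}$$
$$\omega_k(y_j-y_k)>0\qquad(0\le k<j\le P). \tag{3.8}$$

Put $\rho=\epsilon/6$. By Lemma 2.7, choose a drift direction $a$ with $|\phi(a)|\le\rho/(16R)$ for $\phi\in\Phi\cup\{\omega_0\}$. Let $\{x_k\}$ be the polygon of type (A) from Theorem 3.1. Replacing it by its negative if necessary, assume that $\omega_0(v_1)\ge0$. Since $\nu_1(a)=0$, we have $\operatorname{dist}(v_1,\mathbb Ra)=1$.

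Choose $\tau$ so that $b=z+3v_1+\tau a$ satisfies $b\perp a$. Then $2\le\|b\|\le4$ and $|\tau|\le8$. Let $\omega_1$ norm $b$ and vanish at $a$. It follows that
$$\omega_1(v_1)\ge\tfrac13,\qquad\omega_0(b)\ge\tfrac12 .$$

For a small $c>0$, let $N\ge1$ be the first index with $\|cx_N\|\ge R$, and put $P=N+2$. Define
$$y_0=cx_1-\rho v_1-\rho b,\qquad y_1=cx_1-\rho v_1,\qquad y_{k+1}=cx_k\quad(1\le k\le N),\qquad y_P=0,$$
and let $\omega_{k+1}=\nu_k$ for $1\le k\le N$. For $k\ge2$, (3.8) follows from (2.1).

As $c\to0$, we have $y_2\to0$, and the points $y_2,\dots,y_P$ lie uniformly within $o(1)$ of the segment $[-Ra,Ra]$. Thus, uniformly for $j\ge2$,
$$\omega_1(y_j-y_1)\ge\frac\rho3-o(1),\qquad\omega_0(y_j-y_0)\ge\frac\rho2-\frac\rho{16}-o(1),\qquad|\phi(y_j)|\le\frac\rho{16}+o(1).$$
Also $\omega_0(y_1-y_0)\ge\rho/2$ and $\|y_0\|,\|y_1\|\le5\rho+o(1)$. So (3.7) and (3.8) hold for small $c$.

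*Step 2: concatenation.* Construct excursions $y^n_0,\dots,y^n_{P_n}$ successively, for $n\ge1$. Let $\gamma_n>0$ be the least of the numbers in (3.8) for excursion $n$. For that excursion use
$$R=n,\qquad\epsilon_n=2^{-n-2}\min\{1,\gamma_1,\dots,\gamma_{n-1}\}.$$
For $n\ge2$, let $z$ be the direction of the last step of excursion $n-1$; for $n=1$ it is arbitrary. Take increasing finite sets $\Phi_n$ containing all functionals $\omega_k$ of the earlier excursions. Enlarge them so that $\max_{\phi\in\Phi_n}|\phi(y)|\ge\|y\|/2$ on the finite-dimensional span of the earlier excursions.

Translate excursion $n$ by $e_n=\sum_{j>n}y^j_0$. It then ends at $e_n$, where the translated excursion $n+1$ begins. We obtain an unbounded infinite polygon. To the last step of excursion $n$ attach the functional $\omega_0$ of excursion $n+1$.

Let $\phi\in\Phi_{n+1}$, and let $y$ be either $0$ or a vertex of a translated excursion $m>n$. By (3.7),
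$$|\phi(y-e_n)|\le2\sum_{j>n}\epsilon_j\le\gamma_n/2 .$$
Together with (3.8), this shows that each functional $\omega_k$ of excursion $n$ satisfies (2.1) at the vertex $y_k^n+e_n$, with lower bound $\gamma_n/2$. So we have a descent polygon for $\{0\}$.

Every $\phi\in\bigcup_n\Phi_n$ tends to zero along this polygon, and hence vanishes on $\bigcap_kK_k$. These functionals separate the points of the closed span of the excursions, which contains all $K_k$. Therefore $\bigcap_kK_k=\{0\}$. ∎

Modified proximal algorithms usually average the proximal point with the current iterate:
$$w_t=J^f_{\lambda_t}p_t,\qquad p_{t+1}=(1-\theta_t)p_t+\theta_tw_t. \tag{3.9}$$
This iteration rounds the corners of a polygon, so it needs a separate argument.

**Theorem 3.5** *Let $X$ be infinite-dimensional, reflexive, strictly convex and not a Hilbert space, and let $a$ be a drift direction. Suppose that*
$$0<\lambda_t\le\Lambda<\infty,\qquad0<\theta_t\le1,\qquad\sum_t\theta_t\lambda_t=\infty .$$
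*For each of the types (A) and (B), there are a 1-Lipschitz convex function with a minimizer and a starting point for which both $\{p_t\}$ and $\{w_t\}$ in (3.9) have that type.*

**Proof.** Take the polygon of the required type from Theorem 3.1. By (2.1), $\beta_k=\nu_k(v_{k+1})\in(0,1]$. Put
$$\rho_k=2^{-k-1}\min\{1,\ell_{k+1},\delta_1,\dots,\delta_k\},$$
so that $\sum_{i\ge j}\rho_i<\delta_j$ for all $j$.

We shall construct nonincreasing numbers $\mu_k\in(0,1]$ with $8\Lambda\mu_k\le\beta_k\rho_k$, vectors $e_k$ with $\|e_{k+1}-e_k\|\le\rho_k$, and increasing times $T_k$. Write
$$y_k=x_k+e_k,\qquad A_k(x)=\mu_k\nu_k(y_k-x),\qquad f_k=\max\{0,A_1,\dots,A_k\}.$$
At stage $k$, the points $p_t$ for $t\le T_k$ and $w_t$ for $t<T_k$ will have the following properties.

(a) They satisfy (3.9) for $f_k$, and $f_k(w_t)>0$.

(b) $p_{T_k}=y_k-\tau v_k$ for some $0<\tau\le\Lambda\mu_k$.

*Straight runs.* Suppose that $p_s=y_k-\tau v_k$ with $\tau>0$. Apply (3.9) to the affine function $A_k$, for which $w_t=p_t+\lambda_t\mu_kv_k$. Stop at the first time $T_k\ge s$ with
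$$A_k(p_{T_k}+\lambda_{T_k}\mu_kv_k)\le0.$$
This time is finite because $\sum\theta_t\lambda_t=\infty$. All points produced lie in $[p_s,y_k]$, we have $A_k(w_t)>0$ for $s\le t<T_k$, and (b) holds. Stage 1 is such a run, with $e_1=0$, $p_0=x_0$ and $\mu_1$ sufficiently small.

*Turning a corner.* Assume that stage $k$ is complete. Define
$$A_{k+1}(x)=\mu_{k+1}\nu_{k+1}(x_{k+1}+e_k-x).$$
Choose $\mu_{k+1}$ subject to the bounds above and so small that
$$A_{k+1}(w_t)\le f_k(w_t)\qquad(t<T_k). \tag{3.10}$$
This is possible by (a).

Continue from $p_{T_k}$ by applying (3.9) to $g=\max\{A_k,A_{k+1}\}$. By Lemma 2.1(i), at each step $w_t-p_t=\lambda_t\|\xi\|u$, where
$$\xi=c\mu_k\nu_k+(1-c)\mu_{k+1}\nu_{k+1},\qquad0\le c\le1,\qquad\|u\|=1,\qquad\xi(u)=\|\xi\|.$$
Here $\mu_k\ge\|\xi\|\ge\xi(v_{k+1})\ge\beta_k\mu_{k+1}$. Moreover,
$$\nu_k(u)\ge\beta_k. \tag{3.11}$$
For $c>0$ this follows from $\xi(u)\ge\xi(v_{k+1})$ and $\nu_{k+1}(u)\le1$. For $c=0$, strict convexity gives $u=v_{k+1}$.

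Since $\sum\theta_t\lambda_t=\infty$, there is therefore a first time $s>T_k$ with $A_k(p_s)\le0$. By (b) and the bound on the last step, $\nu_k(p_s-p_{T_k})\le2\Lambda\mu_k$. By (3.11), the path from $p_{T_k}$ to $p_s$ has length at most $2\Lambda\mu_k/\beta_k$. Hence all the points $p_t$, $T_k\le t\le s$, and $w_t$, $T_k\le t<s$, lie within
$$4\Lambda\mu_k/\beta_k\le\rho_k/2$$
of $y_k$. At these points $A_{k+1}\ge\mu_{k+1}(\ell_{k+1}-\rho_k/2)>0$.

Put $b=p_s-y_k$ and
$$e_{k+1}=e_k+b-\nu_{k+1}(b)v_{k+1}.$$
Then $\|e_{k+1}-e_k\|\le\rho_k$ and $\nu_{k+1}(e_{k+1})=\nu_{k+1}(e_k)$, so $A_{k+1}$ has the required form. Also
$$p_s=y_{k+1}-\big(\ell_{k+1}-\nu_{k+1}(b)\big)v_{k+1},$$
and the coefficient in parentheses is positive. A straight run from $p_s$ now defines $T_{k+1}$ and gives (b).

*Verification of (a).* Every new point $x$ lies within $\rho_k$ of $\Sigma_{k+1}+e_k$. For $j<k$, (2.1) gives
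$$\nu_j(x-y_j)\ge\delta_j-\|e_k-e_j\|-\rho_k>0,$$
so $A_j(x)<0$. Thus $f_{k+1}(w_t)=g(w_t)>0$ during the turn. During the straight run $A_k\le0$, because $\beta_k>0$, and so $f_{k+1}(w_t)=A_{k+1}(w_t)>0$. Lemma 2.1(ii) and (3.10) now prove (a) at stage $k+1$.

*Passage to the limit.* Let $f=\sup_kf_k$ and $e=\lim_ke_k$. For $x\in e+\mathbb Ra$ and all $j$,
$$\nu_j(x-y_j)\ge\delta_j-\|e-e_j\|>0 .$$
So $f$ vanishes on $e+\mathbb Ra$, and it is nonnegative, convex and 1-Lipschitz. By (3.10), $f(w_t)=f_k(w_t)$ for $t<T_k$. Hence the whole sequence satisfies (3.9) for $f$, by Lemma 2.1(ii).

For $T_k\le t<T_{k+1}$, both $p_t$ and $w_t$ lie within $o(1)$ of $x_k+e$, since $\ell_{k+1}\to0$. Translation by $-e$ completes the proof. ∎

In a Banach space, the algorithm of [8] takes the form
$$\begin{cases}w_t=J^f_{\lambda_t}p_t,\\ r_t=\alpha_tp_t+\beta_tw_t'+\gamma_tw_t'',& w'_t\in S_1p_t,\quad w''_t\in S_2w_t,\\ q_t=\psi_tp_t+\kappa_tw_t'''+\phi_tG_1p_t,& w'''_t\in S_3r_t,\\ p_{t+1}=\delta_tG_1p_t+\eta_tG_2p_t+\xi_tG_3q_t.\end{cases} \tag{3.12}$$
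The coefficients in each line have sum one and lie in a fixed compact subinterval of $(0,1)$.

Call the data *admissible* if they are as in [8, Theorem 3.4]. That is, the domain $E$ is compact and convex, $f$ is proper, convex and lower semi-continuous on $E$, and the mappings $G_i:E\to E$ are nonexpansive. The $S_i$ have nonempty compact convex values in $E$ and are nonexpansive for the Hausdorff distance. Finally, the set $\Omega$ of common fixed points which minimize $f$ is nonempty, and $S_ix=\{x\}$ for $x\in\Omega$.

**Corollary 3.6** *Let $X$ be infinite-dimensional, reflexive and strictly convex. Fix the coefficients in (3.12), and fix step sizes with $0<\inf\lambda_t\le\sup\lambda_t<\infty$. Then (3.12) converges for all admissible data and all starting points in $E$ if and only if $X$ is a Hilbert space.*

**Proof.** In a Hilbert space this is [8, Theorem 3.4]. Otherwise, take $G_ix=x$ and $S_ix=\{x\}$. Then (3.12) becomes (3.9) with $\theta_t=\gamma_t\kappa_t\xi_t$. Use the example of type (B) from Theorem 3.5, and let $E$ be the closed convex hull of all $p_t$ and $w_t$. This set is compact, the data are admissible, and restricting $f$ to $E$ does not change the iterates. ∎

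The failure is not caused by nonsmoothness of the objective.

**Corollary 3.7** *Let $X$ be as in Theorem 3.5, and suppose that its norm is Fréchet differentiable away from zero. For example, let $X=\ell_p$ or $X=L_p[0,1]$, with $1<p<\infty$ and $p\ne2$. Then both types (A) and (B) occur for the PPA with $\lambda_t=1$ and a Fréchet differentiable, 1-Lipschitz convex function with a minimizer.*

**Proof.** Take $f$ from Theorem 3.5 with $\lambda_t=2$ and $\theta_t=1/2$, and put
$$g(y)=\min_x\big[f(x)+\tfrac12\|x-y\|^2\big].$$
This function is convex and 1-Lipschitz, and it has the same minimizers as $f$. At each point it is touched from above by a Fréchet differentiable function. Being convex, it is therefore Fréchet differentiable.

The minimum over $y$ of $\frac12\|x-y\|^2+\frac12\|y-p\|^2$ is $\frac14\|x-p\|^2$, attained at $y=(x+p)/2$. Hence $J_1^gp=\frac12(p+J_2^fp)$, and $\{p_t\}$ is a proximal sequence of $g$. ∎

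**Remark 3.8** Changing the power of the distance does not restore convergence. For the penalty $\|q-p\|^r/(r\lambda^{r-1})$ with $r>1$, put $\mu_k=(\ell_k/\Lambda_k)^{r-1}$ in the proof of Theorem 3.2 and use the steps $\lambda_t(\ell_k/\Lambda_k)v_k$. This gives the same divergent proximal sequences as in Theorems 3.3 and 3.4.

**Remark 3.9** The dimension assumption in Theorem 3.3 cannot be omitted. There are smooth, strictly convex, non-Euclidean planes in which $\perp$ is symmetric [20]. In such a plane, let $\nu_x$ norm $x$. The continuous function $y\mapsto\nu_y(v)$ vanishes exactly where $\nu_v$ does and is positive at $v$. So $\nu_v(y)\ge0$ implies $\nu_y(v)\ge0$.

If $w=J^f_\lambda p\ne p$ and $z\neq w$ is a minimizer, Lemma 2.1(i) gives $\nu_{w-p}(z-w)\ge0$. Hence $\|z-p\|\ge\nu_{z-w}(z-p)\ge\|z-w\|$. Thus (iii) holds in this plane although (i) fails.

## 4. Conclusion

Among infinite-dimensional real Banach spaces, the proximal point algorithm converges weakly for every solvable lower semi-continuous convex problem exactly in the Hilbert spaces, that is, exactly in the CAT(0) ones. Theorem 3.3 is thus a converse to the convergence theorems of Brézis and Lions [3] and Bruck [4]. Uniform convexity, uniform smoothness and closeness to a Hilbert norm are all insufficient, even on compact convex domains. Under their stated assumptions, Theorems 3.4 and 3.5 show that uniqueness of the minimizer and averaging are insufficient as well. In particular, the CAT(0) hypothesis in the convergence theorem of Garodia, Mahdi and Wasnik [8, Theorem 3.4] cannot be relaxed to any class of geodesic spaces containing an infinite-dimensional uniformly convex Banach space that is not a Hilbert space.

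## 5. Declarations

No data, code or numerical computations are used in the proofs.
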